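# Continuity and Differentiability of Pseudomonotone Maps in Finite-Dimensional Vector Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the regularity that pseudomonotonicity imposes on the multivalued map of a vector variational inequality with a fixed ordering cone on an open convex subset of $\mathbb R^n$, $n\ge2$. Outside countably many Lipschitz hypersurfaces, all values of the map at a point have the same cone of ascent directions, and five notions of solution coincide. At almost every point where this cone is nonempty, it is Hölder continuous with exponent $1/2$ with respect to solid angle. Our main result characterizes the pointed ordering cones in $\mathbb R^m$, $m\le n$, for which Mignot's differentiability theorem extends to pseudomonotone maps with surjective values (locally uniformly surjective and bounded, unless the cone is semialgebraic). All such maps are differentiable almost everywhere, modulo automorphisms of the cone, if and only if the cone has no movable facet. This condition holds for Lorentz and semidefinite cones of dimension at least three. It fails for the scalar and Pareto orders, and whenever it fails the exponent $1/2$ is optimal.

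**Keywords** Generalized vector variational inequalities · Pseudomonotonicity · Differentiability almost everywhere · Hölder continuity · Ordering cones · Gap functions

## 1 Introduction

Pseudomonotonicity was introduced by Karamardian [1] and has become a standard hypothesis for generalized vector variational inequalities (in short, GVVI). See for example [2, 3]. Al-Homidan, Ansari and Schaible [4] extended it to families of multivalued maps and compared five types of systems of GVVI. Their equivalence results also require upper hemicontinuity or $\mathcal H$-hemicontinuity, and they obtain the strongest type of solution under lower semicontinuity. This raises the question of how much regularity is already contained in pseudomonotonicity.

For monotone maps on $\mathbb R^n$ the answer is classical. They are single-valued outside countably many Lipschitz hypersurfaces (Zajíček [5]) and differentiable almost everywhere (Mignot [6]); see also [7]. For scalar pseudomonotone and quasimonotone maps, there are results on continuity and on uniqueness of direction [8, 9]. We know of no counterpart of Mignot's theorem. Its usual proof passes to the resolvent, which is not available here. Moreover, a pseudomonotone map remains pseudomonotone when multiplied by an arbitrary function with values in the automorphism group of the ordering cone. Regularity can therefore hold only modulo this group.

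In this paper, we show that the answer depends on the ordering cone. Call a facet of the cone *movable* if some affine vector field displaces it while remaining tangent to the rest of the boundary. For maps with surjective values, in the sense of Definition 2.3, Mignot's theorem holds if and only if no facet is movable. It is thus false for scalar pseudomonotone maps, but true for Lorentz and semidefinite orders. For a polyhedral cone in $\mathbb R^3$, it is true exactly when there are at least five facets.

In Sect. 2, we formulate the problems and definitions. Section 3 contains the tools from real analysis. In Sect. 4, we treat arbitrary ordering cones: the five problems agree outside a small set, and the nonempty cones of ascent directions are $1/2$-Hölder almost everywhere. In Sect. 5, we prove the characterization and obtain a gap function that is differentiable at almost every regular point.

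Several ideas come from elsewhere. The proof of Theorem 4.1 adapts the cone argument of [5]. Taking moments of a transport inequality is the kinetic method of [10]. The exponent $1/2$, together with rough examples, is known for intrinsic graphs in the Heisenberg group [11], which are closely related to our scalar case with $n=2$. Lemma 3.3 is a uniform version of an estimate in [12]. For monotone maps, $L^\infty$ estimates have been used to pass from integral to pointwise differentiability; see [13].

## 2 Formulations

Throughout, $n\ge2$, $\Omega\subseteq\mathbb R^n$ is open and convex, $Y$ is a real normed space, and $C\ne Y$ is a closed convex cone with $\operatorname{int}C\neq\emptyset$. Let $F:\Omega\to2^{L(\mathbb R^n,Y)}$ have nonempty values, and let $K\subseteq\Omega$ be convex. For one inequality and $\psi(u,x,y)=u(y-x)$, the problems of [4] ask for $\bar x\in K$ with the following properties.

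**Problem P1** $u(y-\bar x)\notin-\operatorname{int}C$ for all $u\in F(\bar x)$ and all $y\in K$.

**Problem P2** Some $u\in F(\bar x)$ satisfies $u(y-\bar x)\notin-\operatorname{int}C$ for all $y\in K$.

**Problem P3** For each $y\in K$, some $u\in F(\bar x)$ satisfies $u(y-\bar x)\notin-\operatorname{int}C$.

**Problem P4** $v(\bar x-y)\notin\operatorname{int}C$ for all $y\in K$ and all $v\in F(y)$.

**Problem P5** For each $y\in K$, some $v\in F(y)$ satisfies $v(\bar x-y)\notin\operatorname{int}C$.

**Definition 2.1** (See [4]) $F$ is *generalized pseudomonotone* if, for all $x,y\in\Omega$, $u\in F(x)$ and $v\in F(y)$,
$$u(y-x)\notin-\operatorname{int}C\quad\Rightarrow\quad v(x-y)\notin\operatorname{int}C .$$

*Remark 2.1* For such a map, P1 $\Rightarrow$ P2 $\Rightarrow$ P3 $\Rightarrow$ P4 $\Rightarrow$ P5.

The five problems depend on an operator $u$ only through its *cone of ascent directions*
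$$A_u=\{d\in\mathbb R^n: ud\in\operatorname{int}C\}.$$
This is an open convex cone, possibly empty, which does not contain $0$. We write $A(x)$ for $A_u$ with an arbitrary $u\in F(x)$. *Every assertion about $A(x)$ is meant uniformly over all such choices.* Generalized pseudomonotonicity then says exactly that
$$d\in A(x),\quad t>0,\quad x+td\in\Omega\quad\Rightarrow\quad d\in A(x+td).\tag{1}$$

Let $\mathbb B(x,r)$ denote an open ball, $\mathbb B=\mathbb B(0,1)$, and $2U$ the concentric double of a ball $U$. We measure the distance between cones by solid angle,
$$\Delta(A,A')=\operatorname{vol}\big((A\mathbin{\triangle}A')\cap\mathbb B\big),$$
where $\triangle$ is the symmetric difference. The symbol $\lesssim$ denotes inequality up to a positive constant factor.

In the rest of this section, $Y=\mathbb R^m$ and $C$ is pointed. Let $\operatorname{Aut}C$ be the closed subgroup of $GL_m(\mathbb R)$ that maps $C$ onto itself. If $u$ is surjective, then $\ker u$ is the largest subspace contained in $\operatorname{cl}A_u$. Hence surjective operators $u,v$ satisfy $A_u=A_v$ if and only if $v=au$ for some $a\in\operatorname{Aut}C$.

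**Definition 2.2** $F$ is *differentiable modulo* $\operatorname{Aut}C$ at $x$ if there are $u\in F(x)$ and a linear map $D:\mathbb R^n\to L(\mathbb R^n,Y)$ such that
$$\sup_{v\in F(y)}\ \inf_{a\in\operatorname{Aut}C}\|av-u-D(y-x)\|=o(|y-x|)\quad\text{as }y\to x .$$

**Definition 2.3** A point $x\in\Omega$ is *regular* if at least one of the following holds:

(i) $C$ is semialgebraic and $F(x)$ contains a surjective operator;

(ii) $F$ maps some neighborhood of $x$ into a compact set of surjective operators.

A boundary point of a convex set with nonempty interior is *smooth* if the supporting hyperplane there is unique. Almost every boundary point is smooth, and the unit normal is continuous on the set of smooth points. A *facet* of $C$ is a set $C\cap\lambda_0^\perp$ of dimension $m-1$, where $\lambda_0\ne0$ and $\lambda_0\cdot y\ge0$ on $C$.

**Definition 2.4** A facet $C\cap\lambda_0^\perp$ is *movable* if there is an affine map $\Theta:Y\to Y$ such that:

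(i) $\Theta(y)$ is tangent to $\partial C$ at every smooth point $y\in\partial C\setminus\lambda_0^\perp$;

(ii) $\lambda_0\cdot\Theta(y)\ne0$ at some point $y$ of the facet.

The cone $C$ is *rigid* if it has no movable facet.

*Example 2.1* (a) Cones without facets are rigid. These include the cones $\{(w,s):\|w\|_p\le s\}$ for $1<p<\infty$ and $m\ge3$, and the cones of positive semidefinite matrices of order at least two.

(b) The cone $\mathbb R^m_+$ is not rigid for any $m\ge1$. Take for $\Theta$ a constant coordinate vector.

(c) Let $C$ be polyhedral with facet normals $\lambda_1,\dots,\lambda_r$, any $m$ of which are linearly independent. The field $My+b$ is tangent to the $i$th facet exactly when $M^T\lambda_i\in\mathbb R\lambda_i$ and $\lambda_i\cdot b=0$. Any $m+1$ of these conditions force $M$ to be scalar and $b=0$. Thus $C$ is rigid if $r\ge m+2$. If $r=m+1$, a map that is diagonal in the basis $\lambda_1,\dots,\lambda_m$ and is not scalar moves the last facet. In particular, a polyhedral cone in $\mathbb R^3$ is rigid exactly when it has at least five facets.

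## 3 Preliminaries

We state two classical theorems and prove two auxiliary lemmas.

**Lemma 3.1** (Stepanov; see [14, 3.1.9]) *A function $f$ from an open subset of $\mathbb R^n$ to $\mathbb R^k$ is differentiable at almost every point $x$ at which $|f(y)-f(x)|=O(|y-x|)$.*

**Lemma 3.2** (Calderón–Zygmund; see [15, Chap. II]) *Let $k\in C^1(\mathbb R^n\setminus\{0\})$ be homogeneous of degree $-n$, with mean zero on the unit sphere $S$. For $f\in L^1(\mathbb R^n)$ and $t>0$,*
$$\operatorname{vol}\Big\{x:\sup_{r>0}\Big|\int_{|x-z|>r}k(x-z)f(z)\,dz\Big|>t\Big\}\le c_n\,\|k\|_{C^1(S)}\,\|f\|_1/t .$$

By a *kernel* we mean a function in $C^\infty(\mathbb R^n\setminus\{0\})$ that is homogeneous of degree $1-n$. For locally integrable $f$, put
$$\operatorname{osc}(f;x,r)=\inf_{b}\ r^{-n}\int_{\mathbb B(x,r)}|f-b| ,$$
where $b$ ranges over the constants.

**Lemma 3.3** *Let $\mu$ be a finite signed measure on $\mathbb R^n$. There is a null set outside which, for every kernel $E$,*
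$$T_E\mu(x):=\sup_{r>0}r^{-1}\operatorname{osc}(E*\mu;x,r)<\infty .$$

*Proof* First let $f\in L^1$, with Hardy–Littlewood maximal function $f^*$, and put $\|E\|=\|E\|_{C^2(S)}$. Write $f=f_1+f_2$, where $f_1$ is the restriction of $f$ to $\mathbb B(x,2r)$. Fubini's theorem gives $\operatorname{osc}(E*f_1;x,r)\lesssim\|E\|\,rf^*(x)$. For $y\in\mathbb B(x,r)$, Taylor's formula gives
$$|E*f_2(y)-E*f_2(x)|\lesssim r\Big|\int_{|x-z|>2r}\nabla E(x-z)f(z)\,dz\Big|+\|E\|\,rf^*(x).$$
By the divergence theorem on an annulus, $\nabla E$ has mean zero on $S$. Lemma 3.2 and the maximal theorem therefore yield
$$\operatorname{vol}\{T_Ef>t\}\lesssim\|E\|\,\|f\|_1/t .$$
If $f_k$ are mollifications of $\mu$, then $E*f_k\to E*\mu$ in $L^1_{\rm loc}$, so $T_E\mu\le\liminf T_Ef_k$. By Fatou's lemma, the same estimate holds for $\mu$.

Let $E_1,E_2,\dots$ be the kernels whose restrictions to $S$ form an orthonormal basis of spherical harmonics, ordered by degree. Then $\|E_j\|\lesssim j^{q}$ for some $q$. By the Borel–Cantelli lemma, $\sup_j j^{-q-2}T_{E_j}\mu(x)<\infty$ for almost every $x$. Every kernel has the form $E=\sum c_jE_j$ with rapidly decreasing coefficients, and $T_E\mu\le\sum|c_j|T_{E_j}\mu$. □

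**Lemma 3.4** *Let $A\subseteq\mathbb R^n$ be open and convex, let $H$ be open, and let $M$ be a matrix such that $Ma$ is tangent to $\partial A$ at almost every $a\in H\cap\partial A$. If $d\in A$ and $e^{tM}d\in H$ for all $t$ between $0$ and $T$, then $e^{TM}d\in A$.*

*Proof* Choose a ball $O\subseteq A$ around $d$ such that $e^{tM}O\subseteq H$ for these $t$. For $\phi\in C_c^\infty(O)$, the functions $\phi_t(a)=\phi(e^{-tM}a)\det e^{-tM}$ satisfy $\partial_t\phi_t=-\operatorname{div}(\phi_tMa)$. By the divergence theorem, $\int_A\phi_t$ is constant. Hence $\int_A\phi_T=\int_{\mathbb R^n}\phi_T$ for every such $\phi$, and $e^{TM}O\setminus A$ is a null set. The open set $e^{TM}O$ thus lies in $\operatorname{cl}A$, and therefore in $A$. □

## 4 Continuity Results

In this section, $Y$ and $C$ are arbitrary and $F$ is generalized pseudomonotone. No other assumption is made on $F$.

**Theorem 4.1** *There is a set $Z\subseteq\Omega$, covered by countably many Lipschitz hypersurfaces, such that the following hold for $x\in\Omega\setminus Z$:*

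(a) *The cone $A_u$ is the same for all $u\in F(x)$.*

(b) *Each compact subset of $A(x)$ is contained in $A(y)$ for all $y$ near $x$.*

(c) *If $A(x)\ne\emptyset$ and $d\notin\operatorname{cl}A(x)$, then $d\notin A(y)$ for all $y$ near $x$.*

*Proof* For each closed ball $Q\not\ni0$ with rational center and positive rational radius, let
$$P_Q=\{x:\exists u\in F(x),\ Q\subseteq A_u\},\qquad N_Q=\{x:\exists u\in F(x),\ Q\cap A_u=\emptyset\},$$
and $Z_Q=\Omega\cap\operatorname{cl}P_Q\cap\operatorname{cl}N_Q$. If $y\in P_Q$ and $y'\in N_Q$, then (1) shows that $y'-y$ is not in the open cone generated by $\operatorname{int}Q$. The same is then true of the difference of any two points of $Z_Q$. Hence $Z_Q$ lies in a Lipschitz graph. Let $Z$ be the union of the sets $Z_Q$, and let $x\notin Z$ and $u\in F(x)$.

Suppose that (b) fails for $A_u$. Then there are $y_k\to x$, $v_k\in F(y_k)$ and $d_k\to d\in A_u$ with $d_k\notin A_{v_k}$. Choose unit vectors $\xi_k$ such that $\xi_k\cdot(a-d_k)\ge0$ for all $a\in A_{v_k}$. We may assume that $\xi_k\to\xi$. A rational closed ball $Q\subseteq A_u\cap\{a:\xi\cdot(a-d)<0\}$ misses $A_{v_k}$ for large $k$. Thus $x\in Z_Q$, a contradiction. This proves (b), and the case $y=x$ gives (a).

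Suppose that (c) fails, so that $d\in A_{v_k}$ with $v_k\in F(y_k)$ and $y_k\to x$. By (b), these cones eventually contain a fixed ball $Q_0$. They then contain $d+tQ_0$ for every $t>0$. For small $t$, this ball misses $A(x)$, which again gives $x\in Z$. □

**Corollary 4.1** *For every convex $K\subseteq\Omega$, Problems* P1–P5 *have the same solutions in $K\setminus Z$.*

*Proof* By Remark 2.1, it suffices to prove that P5 implies P1. If $\bar x\notin Z$ does not solve P1, then $\bar x-y\in A(\bar x)$ for some $y\in K$. Put $y_t=\bar x+t(y-\bar x)$. For small $t>0$, Theorem 4.1(b) gives $v(\bar x-y_t)\in\operatorname{int}C$ for all $v\in F(y_t)$. So $\bar x$ does not solve P5. □

*Remark 4.1* This also covers the systems of [4] on a product of sets $\Omega_i$ as above, with any index set, constant cones and $\psi_i(u,x_i,y_i)=u(y_i-x_i)$. If the family $\{F_i\}$ is generalized pseudomonotone, then so is each map $x_i\mapsto\bigcup\{F_i(y):y_i=x_i\}$ on $\Omega_i$. Let $Z_i$ be its exceptional set. The preceding proof, moving only the $i$th component, shows that the five systems are equivalent at every $\bar x$ with $\bar x_i\notin Z_i$ for all $i$.

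We next introduce local coordinates. Let $x_0\notin Z$ and $A(x_0)\neq\emptyset$. After a rotation, $A(x_0)$ contains the closed ball of some radius $1/\ell<1$ around $e=(0,\dots,0,1)$. By Theorem 4.1(b), so does $A(x)$ for all $x\in2U$, where $U$ is a small ball centered at $x_0$. Write $d=(w,s)\in\mathbb R^{n-1}\times\mathbb R$ and define the scalarization
$$p_x(d)=\sup\{\tau:d-\tau e\in A(x)\}=s-\gamma_x(w).$$
Then $A(x)=\{p_x>0\}$, the function $\gamma_x$ is sublinear, and $p_x$ is $\ell$-Lipschitz. By Theorem 4.1, $\gamma_y\to\gamma_x$ locally uniformly as $y\to x\in2U\setminus Z$. In particular, $(x,w)\mapsto\gamma_x(w)$ is Lebesgue measurable. Moreover,
$$\Delta(A(x),A(y))\le\int_{|w|\le1}|\gamma_x(w)-\gamma_y(w)|\,dw.\tag{2}$$

**Theorem 4.2** *At almost every $x\in\Omega$ with $A(x)\neq\emptyset$,*
$$\Delta(A(y),A(x))=O(|y-x|^{1/2})\quad\text{as }y\to x .$$

*Proof* Countably many balls $U$ as above cover the points $x\notin Z$ with $A(x)\neq\emptyset$, so it suffices to treat one of them. Let $W=\{w:1/2\le|w|\le1\}$ and $c=1/(8\ell)$. For large $\Lambda$, let $X_\Lambda$ be the set of $(x,w)\in U\times W$ for which some $y\in U$, with some choice of cones, satisfies
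$$\eta:=\tfrac12|\gamma_y(w)-\gamma_x(w)|>0,\qquad |y-x|\le c\eta^2/\Lambda .$$
We claim that $X_\Lambda$ has outer measure $\lesssim1/\Lambda$, with a constant depending only on $n$, $\ell$ and $U$.

Fix $(x,w)\in X_\Lambda$ and such a $y$. Note that $\eta\le\ell$. Put $t=\eta/\Lambda$ and $d_0=\big(w,\tfrac12(\gamma_x(w)+\gamma_y(w))\big)$. Label $x,y$ as $x^+,x^-$ so that $p_{x^\pm}(d_0)=\pm\eta$. Consider the pairs $(z,d)$ with
$$|d-d_0|\le c\eta,\qquad |z-x+\tfrac12\eta te|\le c\eta t.\tag{3}$$
For large $\Lambda$, the points $z\pm td$ lie in $2U$. They can be written as $z\pm td=x^\pm\pm td^\pm$, where $|d^\pm-(d\mp\frac12\eta e)|\le2c\eta$. The vectors $d,d^\pm$ have length at least $1/8$, since $|w|\ge1/2$.

We have $p_{x^+}(d^+)\ge\eta/2-3c\ell\eta>0$. By (1), $p_{z+td}(d^+)>0$, and hence $p_{z+td}(d)>\eta/2-2c\ell\eta>0$. Similarly $p_{x^-}(d^-)<0$, so $p_{z-td}(d^-)\le0$ by (1), and $p_{z-td}(d)<0$. Thus
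$$d\notin A(z-td),\qquad d\in A(z+td).\tag{4}$$

Associate with $(x,w)$ the sets
$$\begin{aligned}
Q&=\{(x+\tau d_0+b,\ d):|\tau|\le t,\ |b|\le\eta t,\ |d-d_0|\le\eta\},\\
L&=\{(z+\tau d,\ d):(z,d)\text{ satisfies (3)},\ |\tau|\le1\}.
\end{aligned}$$
For each pair satisfying (3), $Q$ contains $[z-td,z+td]\times\{d\}$. By (1), a line with direction $d$ cannot contain two disjoint segments with property (4). Therefore disjoint sets $Q$ have disjoint sets $L$. All sets $L$ lie in a fixed bounded subset of $\mathbb R^{2n}$, and $\operatorname{vol}L\gtrsim\eta^n(\eta t)^{n-1}$.

Vitali's selection procedure gives a countable disjoint family $\{Q_j\}$ such that every $Q$ meets some $Q_j$ with $\eta\le2\eta_j$. Let $x_j,w_j,d_j,t_j$ be the data of $Q_j$. For this $j$,
$$|w-w_j|\le3\eta_j,\qquad \operatorname{dist}\big(x,\ x_j+[-3t_j,3t_j]\,d_j\big)\le11\eta_jt_j .$$
The outer measure of $X_\Lambda$ is consequently at most a constant times
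$$\sum_j\eta_j^{n-1}t_j(\eta_jt_j)^{n-1}=\frac1\Lambda\sum_j\eta_j^n(\eta_jt_j)^{n-1}\lesssim\frac1\Lambda\sum_j\operatorname{vol}L_j\lesssim\frac1\Lambda .$$
This proves the claim.

Let $H(x,w)$ be the supremum of $|\gamma_y(w)-\gamma_x(w)|/|y-x|^{1/2}$ over $y\in U\setminus\{x\}$ and all choices of cones. By the claim, $\{H>\tau\}$ has outer measure $\lesssim\tau^{-2}$ for large $\tau$. So $H$ has an integrable majorant on $U\times W$. By Fubini's theorem, $\int_W|\gamma_y-\gamma_x|=O(|y-x|^{1/2})$ for almost every $x\in U$. Homogeneity and (2) finish the proof. □

## 5 Differentiability Results

In this section, $Y=\mathbb R^m$ with $m\le n$, and $C$ is pointed.

Fix a surjective operator $u_0$ and a right inverse $u_0^+$. Let $\mathfrak a$ be the Lie algebra of $\operatorname{Aut}C$, and let $V$ be a linear complement of $\mathfrak au_0$ in $L(\mathbb R^n,Y)$. By the inverse function theorem, $(a,g)\mapsto a(u_0+g)$ is a local diffeomorphism at $(I,0)\in\operatorname{Aut}C\times V$. Write $A^g=A_{u_0+g}$. Choose coordinates for $A^0$ as in Sect. 4, so that $A^g=\{(w,s):s>\gamma^g(w)\}$ for small $g$.

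**Lemma 5.1** *There is an open ball $V_0\subseteq V$ centered at $0$ with the following properties.*

(a) *For $g,b\in V_0$,*
$$|g-b|\lesssim\Delta(A^g,A^b)\lesssim\max_{|w|\le1}|\gamma^g(w)-\gamma^b(w)|\lesssim|g-b| .$$

(b) *If $C$ is rigid, there are $\phi_1,\dots,\phi_N\in C_c^\infty(\mathbb B)$ such that the $N\times n$ matrix $\Phi(g)$ with rows $\int_{A^g}\phi_j(d)\,d^T\,\mathrm dd$ is smooth near $\operatorname{cl}V_0$ and satisfies*
$$|(\Phi(g)-\Phi(b))\xi|\gtrsim|g-b|\,|\xi|\qquad(g,b\in V_0,\ \xi\in\mathbb R^n).\tag{5}$$

*Proof* For $v$ near $u_0$, put $h_v=I+u_0^+(v-u_0)$. Then $v=u_0h_v$ and $A_v=h_v^{-1}A^0$. Thus a linear map within $O(\|v-v'\|)$ of the identity carries $A_v$ onto $A_{v'}$. Since the scalarizations are uniformly Lipschitz, this gives the last inequality of (a). The middle one follows from (2).

Let $\phi\in C_c^\infty(\mathbb R^n)$. The change of variables $d=h_v^{-1}a$ shows that $v\mapsto\int_{A_v}\phi$ is smooth near $u_0$. By the divergence theorem, its derivative at $u_0$ in the direction $g$ is
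$$\int_{\partial A^0}\phi\,q_g\,dS,\qquad q_g(d)=\nu(d)\cdot u_0^+gd,\tag{6}$$
where $\nu$ is the inner unit normal. At a smooth point $d$, the vector $\nu(d)$ is a positive multiple of $u_0^T\lambda$, where $\lambda$ is the inner normal of $C$ at $u_0d$. So $q_g(d)$ is a positive multiple of $\lambda\cdot gd$.

Suppose that $q_g=0$ almost everywhere, and put $M=u_0^+g$. Lemma 3.4 gives $e^{tM}A^0=A^0$. Hence $u_0e^{tM}=a(t)u_0$ for a smooth curve $a(t)$ in $\operatorname{Aut}C$, and $g=u_0M\in\mathfrak au_0$. For $g\in V\setminus\{0\}$, the homogeneous function $q_g$ is therefore nonzero on a subset of $\mathbb B\cap\partial A^0$ of positive measure.

By compactness of the unit sphere of $V$, finitely many functions $g\mapsto\int_{A^g}\phi$ with $\phi\in C_c^\infty(\mathbb B)$ form an immersion at $0$. Their increments are $\lesssim\Delta(A^g,A^b)$. This proves the first inequality of (a).

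Now let $C$ be rigid. Suppose that $(\xi\cdot d)q_g(d)=0$ almost everywhere on $\partial A^0$, for some $g\in V\setminus\{0\}$ and $\xi\ne0$. Then $q_g$ vanishes at all smooth points outside $\xi^\perp$, by continuity of the normal. It is nonzero on a subset of $\xi^\perp\cap\partial A^0$ of positive surface measure. A hyperplane that meets $A^0$ intersects $\partial A^0$ in a null set. Hence $\xi^\perp$ supports $A^0$, and $\xi^\perp=u_0^{-1}(\lambda_0^\perp)$ for a facet $C\cap\lambda_0^\perp$.

Choose a smooth point $d_1\in\xi^\perp\cap\partial A^0$ with $q_g(d_1)\ne0$. Write $d_1=u_0^+y_1+k$ with $k\in\ker u_0$. The field $\Theta(y)=g(u_0^+y+k)$ shows that the facet is movable, a contradiction.

Consequently, for all unit vectors $g\in V$ and $\xi\in\mathbb R^n$, some $\phi\in C_c^\infty(\mathbb B)$ satisfies $\int_{\partial A^0}\phi(d)(\xi\cdot d)q_g(d)\,dS\neq0$. By compactness and (6), finitely many such functions give $|D\Phi(0)[g]\xi|\gtrsim|g|\,|\xi|$. Since $D\Phi$ is continuous, (5) holds on a small ball. □

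**Lemma 5.2** *Let $F$ be generalized pseudomonotone, let $x_0\notin Z$ be regular, and let $u_0\in F(x_0)$ be surjective. For $y$ near $x_0$, every $v\in F(y)$ has the form $a(u_0+g)$ with $a\in\operatorname{Aut}C$ and a unique $g\in V_0$.*

*Proof* Uniqueness follows from Lemma 5.1(a). For existence, let $y_k\to x_0$ and $v_k\in F(y_k)$. It suffices to find $a_k\in\operatorname{Aut}C$ such that $a_kv_k\to u_0$ along a subsequence. By Theorem 4.1, the functions describing $\partial A_{v_k}$ converge locally uniformly to $\gamma^0$.

In case (ii) of Definition 2.3, a subsequence converges to a surjective $v$. Then $A_v=A^0$, so $av=u_0$ for some $a\in\operatorname{Aut}C$, and we take $a_k=a$.

Consider case (i). For large $k$, we have $\ker v_k\subseteq\operatorname{cl}A_{v_k}$, whereas $\operatorname{cl}A^0$ contains no subspace of dimension greater than $n-m$. So $v_k$ is eventually surjective, and $v_k=u_0h_k$ with $h_k\in GL_n(\mathbb R)$.

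The semialgebraic set $\partial A^0$ has pure dimension $n-1$. Its vanishing ideal is thus a finite intersection of primes of height one [16, Sect. 2.8], and is generated by one polynomial $P$. Every limit point of the normalized polynomials $P\circ h_k$ vanishes on $\partial A^0$ and has degree at most $\deg P$. Hence $[P\circ h_k]\to[P]$ in projective space.

Orbits of an algebraic action of $GL_n(\mathbb R)$ are locally closed, and the orbit maps are open onto them [17, Sects. 2.1 and 3.1]. There are therefore $b_k\to I$ with $[P\circ h_kb_k]=[P]$. The open convex sets $b_k^{-1}A_{v_k}$ have their boundaries in $\{P=0\}$. There are only finitely many such sets, since each is determined by the components of $\{P\neq0\}$ that it contains. As they converge to $A^0$, they eventually equal $A^0$. Thus $A_{v_k}=A_{u_0b_k^{-1}}$, and $a_kv_k=u_0b_k^{-1}\to u_0$ for suitable $a_k\in\operatorname{Aut}C$. □

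In the situation of Lemma 5.2, shrink $U$ so that its conclusion holds on $2U$. We then write $A(y)=A^{g(y)}$. The value $g(y)$ depends on the choice of $v\in F(y)$ only for $y\in Z$, and $g$ is continuous outside $Z$. The next lemma bounds every value of $g$ by an average.

**Lemma 5.3** *In this situation, let $C$ be rigid. For $b\in V_0$ and $\mathbb B(y,\rho)\subseteq2U$,*
$$|g(y)-b|\lesssim\rho^{-n}\int_{\mathbb B(y,\rho)}|g(x)-b|\,dx ,$$
*with a constant independent of $b$, $y$ and $\rho$.*

*Proof* Let $\delta=|g(y)-b|>0$. We propagate this deviation first to a hypersurface and then to a set of positive volume.

By Lemma 5.1(a) and (2), the function $|\gamma_y-\gamma^b|$ on $\{|w|\le1\}$ has maximum $\lesssim\delta$ and integral $\gtrsim\delta$. So there are a sign $\pm$ and a closed set $W'\subseteq\{|w|\le1\}$, of measure $\gtrsim1$, on which $\pm(\gamma^b-\gamma_y)\gtrsim\delta$. Put
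$$\bar\gamma=\tfrac12(\gamma_y+\gamma^b),\qquad d(w)=(w,\bar\gamma(w)),\qquad \Gamma=\Big\{y\pm\frac{\rho}{4\ell}\,d(w):w\in W'\Big\}.$$
The set $\Gamma\subseteq\mathbb B(y,\rho/2)$ lies in the boundary of a convex set and has surface measure $\gtrsim\rho^{n-1}$.

Let $z\in\Gamma$ correspond to $w$. For the sign $+$, we have $d(w)\in A(y)$, so (1) gives $\gamma_z(w)<\bar\gamma(w)$. For the sign $-$, we have $d(w)\notin A(y)$, so (1) gives $\gamma_z(w)\ge\bar\gamma(w)$. In both cases $|\gamma_z(w)-\gamma^b(w)|\gtrsim\delta$, and hence $|g(z)-b|\gtrsim\delta$. If $\nu(z)$ is a unit normal of $\Gamma$ at $z$, then (5) yields
$$\int_{(A(z)\triangle A^b)\cap\mathbb B}|\nu(z)\cdot d|\,\mathrm dd\gtrsim|(\Phi(g(z))-\Phi(b))\nu(z)|\gtrsim\delta.\tag{7}$$

Consider the set of $(x,d)$ such that $d\in A(x)\triangle A^b$ for some choice of $A(x)$. Let $\chi$ be the indicator function of a Borel set that contains it and differs from it by a null set. If $d\in(A(z)\triangle A^b)\cap\mathbb B$, then (1) gives $\chi(z+td,d)=1$ either for all $t\in(0,\rho/2)$ or for all $t\in(-\rho/2,0)$. By (7),
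$$\rho^n\delta\lesssim\int_{\mathbb B}\int_\Gamma\int_{-\rho/2}^{\rho/2}\chi(z+td,d)\,|\nu(z)\cdot d|\,dt\,dS(z)\,\mathrm dd .$$
For fixed $d$, the map $(z,t)\mapsto z+td$ has Jacobian $|\nu(z)\cdot d|$. A line meets a convex hypersurface transversally at most twice. By the area formula, the last integral is at most
$$2\int_{\mathbb B(y,\rho)}\Delta(A(x),A^b)\,dx\lesssim\int_{\mathbb B(y,\rho)}|g(x)-b|\,dx .\qquad\square$$

**Theorem 5.1** *Let $C$ be rigid and let $F$ be generalized pseudomonotone. Then $F$ is differentiable modulo $\operatorname{Aut}C$ at almost every regular point.*

*Proof* Countably many of the balls $U$ above cover the regular points outside $Z$. Fix one of them.

We first derive a differential system for $g$. Let $\phi\ge0$ be a bounded Borel function supported in $\mathbb B$, and let $0\le\zeta\in C_c^\infty(2U)$. By (1),
$$-\iint\mathbf 1_{A(x)}(d)\,\phi(d)\,d\cdot\nabla\zeta(x)\,dx\,\mathrm dd=\lim_{t\downarrow0}\iint\frac{\mathbf 1_{A(x+td)}(d)-\mathbf 1_{A(x)}(d)}t\,\phi(d)\zeta(x)\,dx\,\mathrm dd\ge0 .$$
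A nonnegative distribution is a Radon measure. Applying this to the positive and negative parts of each $\phi_j$, we see that the row-wise divergence
$$\mu=\operatorname{div}\Phi(g(\cdot))$$
is an $\mathbb R^N$-valued Radon measure on $2U$.

Now fix $\zeta\in C_c^\infty(2U)$ with $\zeta=1$ on $U$. Almost every $\bar x\in U\setminus Z$ satisfies the conclusion of Theorem 4.2, and that of Lemma 3.3 for each component of $\zeta\mu$. Fix such a point; constants may now depend on it. Put
$$b=g(\bar x),\qquad \mathcal L=D\Phi(b),\qquad f=\zeta(g-b),\qquad R=\zeta\big(\Phi(g)-\Phi(b)-\mathcal L[g-b]\big).$$
Then $|R|\lesssim|g-b|^2$ and
$$\operatorname{div}\mathcal L[f]=\zeta\mu+(\Phi(g)-\Phi(b))\nabla\zeta-\operatorname{div}R .$$

By (5), the symbol $h\mapsto\mathcal L[h]\xi$ is injective for $\xi\neq0$. Its Moore–Penrose left inverse is smooth outside $0$ and homogeneous of degree $-1$. Since $n\ge2$, Fourier inversion gives a matrix $E$ of kernels with $f=E*\operatorname{div}\mathcal L[f]$. Hence
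$$f=E*(\zeta\mu)+E*\big((\Phi(g)-\Phi(b))\nabla\zeta\big)-E*\operatorname{div}R.\tag{8}$$

Let $\omega(r)$ be the supremum of $|g(y)-b|$ over $y\in2U$ with $|y-\bar x|\le r$ and all choices of cones. We estimate the oscillations of the three terms of (8) on $\mathbb B(\bar x,r)$ for small $r$.

The first has oscillation $O(r)$ by Lemma 3.3. Although $E$ depends on $\bar x$, the null set in that lemma does not depend on $E$. The second term is smooth near $\bar x$. For the third, split $R$ into its parts inside and outside $\mathbb B(\bar x,2r)$. The operator $R\mapsto E*\operatorname{div}R$ has a bounded Fourier multiplier, so it is bounded on $L^2$. The inner part therefore contributes $\lesssim\omega(2r)^2$. The outer part contributes
$$\lesssim r\int_{|z-\bar x|>2r}|z-\bar x|^{-n-1}|R(z)|\,dz .$$

On the other hand, Lemma 5.3, applied with the mean value of $g$ over $\mathbb B(\bar x,r)$ and $\rho=r/2$, gives $\omega(r/2)\lesssim\operatorname{osc}(f;\bar x,r)$. With $r_0=\operatorname{diam}(2U)$, we obtain
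$$\omega(r/2)\lesssim r+\omega(2r)^2+r\int_{2r}^{r_0}\frac{\omega(t)^2}{t^2}\,dt.\tag{9}$$
Theorem 4.2 and Lemma 5.1(a) give $\omega(r)\lesssim r^{1/2}$. Substitution in (9) gives $\omega(r)=O(r\log(1/r))$, and in particular $\omega(r)\lesssim r^{3/4}$. A second substitution gives $\omega(r)\lesssim r$.

Fix a selection of $g$. By Lemma 3.1, it is differentiable at almost every $\bar x\in U$. At such a point, apply Lemma 5.3 with $b=g(\bar x)+Dg(\bar x)(y-\bar x)$ and $\rho=|y-\bar x|^2$. It shows that
$$g(y)=g(\bar x)+Dg(\bar x)(y-\bar x)+o(|y-\bar x|)$$
uniformly over all choices of $g(y)$. Finally, write some $u\in F(\bar x)$ as $\bar a(u_0+g(\bar x))$ with $\bar a\in\operatorname{Aut}C$. Then Definition 2.2 holds with $D=\bar a\,Dg(\bar x)$. □

We now prove that rigidity is necessary, and that without it the exponent in Theorem 4.2 cannot be increased.

**Theorem 5.2** *Suppose that $C$ is not rigid. There is a ball $\Omega\subseteq\mathbb R^n$ with the following property. For every $\varepsilon>0$, there is a continuous single-valued generalized pseudomonotone map on $\Omega$, with surjective values, such that*
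$$\limsup_{y\to x}\frac{\Delta(A(y),A(x))}{|y-x|^\alpha}=\infty\quad\text{for all }\alpha>\tfrac12$$
*at every $x\in\Omega$ outside a set of measure less than $\varepsilon$.*

*Proof* Let $\Theta(y)=M_0y+b$ move the facet $C\cap\lambda_0^\perp$. Since $C$ is a cone, $M_0y$ and $b$ are separately tangent to $\partial C$ at smooth points outside this facet. Fix a surjective $u_0$, and normalize $\lambda_0$ so that $\xi_0=u_0^T\lambda_0$ is a unit vector. If $\lambda_0\cdot b=0$, put $M=u_0^+M_0u_0$. Otherwise put $Md=(\theta\cdot d)u_0^+b$ with some $\theta\notin\mathbb R\xi_0$. In both cases, $Md$ is tangent to $\partial A^0$ at smooth points with $\xi_0\cdot d>0$, while $\xi_0\cdot Md$ is not identically zero on $\xi_0^\perp$.

Put $u(\sigma)=u_0e^{\sigma M}$ and $\xi(\sigma)=e^{\sigma M^T}\xi_0$. By (6), some function $\sigma\mapsto\int_{A_{u(\sigma)}}\phi$ with $\phi\in C_c^\infty(\mathbb B)$ has nonzero derivative at $0$. After multiplying $M$ by a small positive number, we may thus assume that
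$$\Delta(A_{u(\sigma)},A_{u(\sigma')})\gtrsim|\sigma-\sigma'|,\qquad\xi(\sigma)\cdot\xi_0\ge\tfrac12\qquad(\sigma,\sigma'\in[-1,1]).\tag{10}$$
Let $\Omega$ be a ball around $0$ on which $|\xi'(\sigma)\cdot x|\le\frac12$ and $|\xi''(\sigma)\cdot x|\le\frac12$ for $|\sigma|\le1$.

For $0<\kappa<1/2$, let
$$O=\bigcup_{k\ge1}\bigcup_{j\in\mathbb Z}\big(j2^{-k},(j+\kappa k^{-2})2^{-k}\big),\qquad T=\mathbb R\setminus O .$$
The set $O$ contains no integer and has measure less than $2\kappa$ between consecutive integers. Put $\beta(\sigma,c)=0$ for $c\in T$. If $c$ lies in a component of $O$ of length $\delta$, put
$$\beta(\sigma,c)=\tfrac1{10}\operatorname{dist}(c,T)\,\sin\Big(\frac{\sigma}{\sqrt\delta}+\frac{2\pi c}\delta\Big).$$
Then $\beta$ is $\frac12$-Lipschitz in $c$, and $|\beta_\sigma|,|\beta_{\sigma\sigma}|\le\frac1{20}$. Define
$$h(\sigma,c)=\sigma^2+c+\beta(\sigma,c),\qquad\Psi(x,c)=\max_{|\sigma|\le1}\big[\xi(\sigma)\cdot x-h(\sigma,c)\big].$$
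The function $\Psi$ decreases in $c$ at a rate between $1/2$ and $3/2$. It therefore has a unique zero $c(x)$, which is continuous in $x$. For $c=c(x)$, the expression in brackets is strictly concave in $\sigma$ and has a unique maximizer $\sigma(x)\in(-1,1)$. This maximizer is continuous in $x$ and satisfies
$$\xi'(\sigma(x))\cdot x-2\sigma(x)=\beta_\sigma(\sigma(x),c(x)).\tag{11}$$
We take $F(x)=u(\sigma(x))$.

To prove pseudomonotonicity, suppose that $\xi(\sigma(x))\cdot(y-x)>0$. Then $\Psi(y,c(x))>0$, so $c(y)>c(x)$, and
$$\xi(\sigma(y))\cdot x\le h(\sigma(y),c(x))<h(\sigma(y),c(y))=\xi(\sigma(y))\cdot y .$$
Now let $d\in A(x)$ and $x+td\in\Omega$ with $t>0$. Then $\xi(\sigma(x))\cdot d>0$. By what we have just shown, $\xi(\sigma(y))\cdot d>0$ for all $y\in[x,x+td]$. Since $\sigma(\cdot)$ is continuous, $e^{\tau M}d$ lies in $\{a:\xi_0\cdot a>0\}$ for all $\tau$ between $\sigma(x)$ and $\sigma(x+td)$. Lemma 3.4 gives $d\in A(x+td)$. So (1) holds.

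By (10), $c(x+t\xi_0)\ge c(x)+t/3$ for $t\ge0$. Also, $c(\cdot)$ is bounded on $\Omega$ independently of $\kappa$. By Fubini's theorem, for all $x$ outside a set of measure $\lesssim\kappa$, the value $c(x)$ lies in $T$ and is not a left endpoint of a component of $O$. Choose $\kappa$ so that this measure is less than $\varepsilon$, and fix such an $x$.

Suppose that $|\sigma(y)-\sigma(x)|=O(|y-x|^\alpha)$ with $1/2<\alpha\le1$. The right side of (11) vanishes at $x$. Together with the bound on $\beta_{\sigma\sigma}$, this gives
$$\beta_\sigma(\sigma(x),c(y))=O(|y-x|^\alpha).\tag{12}$$
For each $k$, some component of $O$ has its left endpoint in $[c(x),c(x)+2^{-k})$ and has length $\delta_k\ge\kappa k^{-2}2^{-k}$. Since $T$ accumulates at $c(x)$ from the right, $\delta_k\to0$. The middle half of this component contains a point $c_k$ with $|\beta_\sigma(\sigma(x),c_k)|\ge\sqrt{\delta_k}/40$.

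For large $k$, the value $c_k$ is attained at a point $y_k\in x+\mathbb R_+\xi_0$ with $|y_k-x|\le3(2^{-k}+\delta_k)$. By (12),
$$\sqrt{\delta_k}\lesssim2^{-k\alpha}+\delta_k^\alpha .$$
This is impossible, because both terms on the right are $o(\sqrt{\delta_k})$. The theorem now follows from (10). □

**Corollary 5.1** *Let $C\subseteq\mathbb R^m$ be a pointed closed convex cone with nonempty interior, and let $n\ge\max\{m,2\}$. The following are equivalent:*

(i) *$C$ is rigid.*

(ii) *Every generalized pseudomonotone map on an open convex subset of $\mathbb R^n$ is differentiable modulo $\operatorname{Aut}C$ at almost every regular point.*

(iii) *There is $\alpha>1/2$ such that every such map satisfies $\Delta(A(y),A(x))=O(|y-x|^\alpha)$ at almost every regular point $x$.*

*Proof* Theorem 5.1 gives (i) $\Rightarrow$ (ii). For surjective $u$, we have $\Delta(A_v,A_u)=O(\|v-u\|)$, as at the start of the proof of Lemma 5.1. Together with Lemma 5.2, this gives (ii) $\Rightarrow$ (iii) with $\alpha=1$. All points are regular for the maps of Theorem 5.2, so (iii) $\Rightarrow$ (i). □

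**Corollary 5.2** *Let $C$ be rigid, let $F$ be generalized pseudomonotone, and let $K\subseteq\Omega$ be compact and convex with nonempty interior. Then*
$$G(x)=-\operatorname{vol}\{y\in K:\exists u\in F(x),\ u(y-x)\in-\operatorname{int}C\}$$
*is a gap function for Problem* P1*, that is, $G\le0$ and its zeros in $K$ are the solutions. It is differentiable at almost every regular point.*

*Proof* The set in the definition of $G$ is relatively open in $K$, so it is null exactly when it is empty. At almost every regular point $\bar x$, the proof of Theorem 5.1 and Lemma 5.1(a) give $|\gamma_x(w)-\gamma_{\bar x}(w)|\lesssim|x-\bar x|\,|w|$ for $x$ near $\bar x$ and all choices of cones. Hence $|G(x)-G(\bar x)|\lesssim|x-\bar x|$, and Lemma 3.1 applies. □

## 6 Conclusions

We determined the almost everywhere regularity of generalized pseudomonotone maps on $\mathbb R^n$ at regular points. For every ordering cone, the cone of ascent directions is $1/2$-Hölder almost everywhere. If the ordering cone has a movable facet, this exponent is optimal, even for continuous single-valued maps. If it has none, the map is differentiable almost everywhere modulo automorphisms of the cone. A vector order can therefore force more regularity than the scalar order does.

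We also showed that the five problems of [4] can differ only on countably many Lipschitz hypersurfaces, which do not depend on the feasible set. Solutions may lie on these hypersurfaces, so this does not replace the continuity hypotheses in existence theorems. Our results concern fixed cones, the pairing $\psi(u,x,y)=u(y-x)$ and finite-dimensional domains. Differentiability at points where the values are not surjective is not treated here.

## References

1. Karamardian, S.: Complementarity problems over cones with monotone and pseudomonotone maps. J. Optim. Theory Appl. **18**, 445–454 (1976)
2. Konnov, I.V., Yao, J.C.: On the generalized vector variational inequality problem. J. Math. Anal. Appl. **206**, 42–58 (1997)
3. Lee, G.M., Kum, S.: On implicit vector variational inequalities. J. Optim. Theory Appl. **104**, 409–425 (2000)
4. Al-Homidan, S., Ansari, Q.H., Schaible, S.: Existence of solutions of systems of generalized implicit vector variational inequalities. J. Optim. Theory Appl. **134**, 515–531 (2007)
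5. Zajíček, L.: On the points of multiplicity of monotone operators. Comment. Math. Univ. Carol. **19**, 179–189 (1978)
6. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
7. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
8. Hadjisavvas, N.: Continuity and maximality properties of pseudomonotone operators. J. Convex Anal. **10**, 465–475 (2003)
9. Aussel, D., Eberhard, A.: Maximal quasimonotonicity and dense single-directional properties of quasimonotone operators. Math. Program. **139**, 27–53 (2013)
10. Lions, P.-L., Perthame, B., Tadmor, E.: A kinetic formulation of multidimensional scalar conservation laws and related equations. J. Am. Math. Soc. **7**, 169–191 (1994)
11. Kirchheim, B., Serra Cassano, F.: Rectifiability and parameterization of intrinsic regular surfaces in the Heisenberg group. Ann. Sc. Norm. Super. Pisa Cl. Sci. (5) **3**, 871–896 (2004)
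12. Alberti, G., Bianchini, S., Crippa, G.: On the $L^p$-differentiability of certain classes of functions. Rev. Mat. Iberoam. **30**, 349–367 (2014)
13. Gutiérrez, C.E., Montanari, A.: $L^\infty$-estimates in optimal transport for non quadratic costs. Calc. Var. Partial Differ. Equ. **61**, 163 (2022)
14. Federer, H.: Geometric Measure Theory. Springer, New York (1969)
15. Stein, E.M.: Singular Integrals and Differentiability Properties of Functions. Princeton University Press, Princeton (1970)
16. Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer, Berlin (1998)
17. Zimmer, R.J.: Ergodic Theory and Semisimple Groups. Birkhäuser, Boston (1984)
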